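\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal bounds on the relative error of suboptimal importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of importance sampling depends on how far the proposal is from the zero-variance measure. For a diffusion steered by a control $u$ in place of the optimal control $u^*$, this distance is recorded by the random variable $A=\int_0^T|u^*-u|^2\dd t$. Hartmann and Richter bounded the relative error through deterministic bounds on $A$, its mean and an exponential moment. In this article we find the best lower and upper bounds that the distribution of $A$ under the proposal allows, for every distribution. They are exponential moments of two Brownian first-passage times. We then compute the worst-case exponential growth rate of the relative error, and we give an exact integral test for its finiteness at the critical tail of $A$. In particular, the known sufficient condition $\E[e^{(1+\sqrt2)^2A}]<\infty$ can be weakened by a factor $(1+A)^{-\gamma}$ if and only if $\gamma<1/\sqrt2$. Explicit examples show that the gain over the earlier bounds can be exponentially large.
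\end{abstract}

\section{Introduction}

Importance sampling estimates an expectation by simulating from a modified distribution and correcting with a likelihood ratio. For positive observables there is a proposal with zero variance, but it has to be approximated, and one would like to know what the approximation costs. When the random object is a diffusion, a proposal is specified by a control $u$ in the drift, and the zero-variance proposal by a control $u^*$. The natural measure of suboptimality is the accumulated control error
\[
A=\int_0^T|\delta_t|^2\dd t,\qquad \delta=u^*-u .
\]
Hartmann and Richter \cite{HR} proved that the relative error $r(u)$ satisfies $1+r^2(u)=\E_{\P^{2u^*-u}}[e^A]$, where $\P^{u}$ denotes the law of the dynamics with control $u$. This expectation refers to a process that is neither the simulated nor the optimal one. In terms of those two processes they obtained\footnote{See Corollary 3.2 and Propositions 3.3 and 3.8 of \cite{HR}. We use the numbering of the arXiv version of February 2021.}
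\begin{equation}\label{eq:HR}
\exp\Big(\tfrac12\E_{\P^{u^*}}[A]\Big)\;\le\;1+r^2(u)\;\le\;\E_{\P^u}\Big[e^{(1+\sqrt2)^2A}\Big]^{\sqrt2-1}.
\end{equation}
For constant $A$ the three terms equal $e^{A/2}$, $e^A$ and $e^{(1+\sqrt2)A}$. Their matching bounds \cite[Corollary 3.6]{HR} require estimates on $|\delta|$ that are uniform in space, and they leave open how to get a useful lower bound from the simulated process.

We determine what the distribution of $A$ says about the relative error. Choose a boundary $\beta$ whose first-passage time by a Brownian motion has the law of $A$ under $\P^u$, and let $\tau_c$ be the first-passage time over the tilted boundary $\beta(a)+ca$. Our main result, Theorem \ref{thm:main}, states that
\[
\sE\big[e^{\tau_{-2}}\big]\;\le\;1+r^2(u)\;\le\;\sE\big[e^{\tau_{2}}\big],
\]
and that neither side can be improved for any law of $A$. If the law is given under $\P^{u^*}$, the slopes $\pm2$ become $\pm1$. Under $\P^{2u^*-u}$ they vanish, and the two sides collapse to the exact formula. The theorem implies both inequalities in \eqref{eq:HR} as well as the uniform bounds.

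\subsection{Literature overview}

The cost of importance sampling is related to divergences between proposal and target in \cite{APSS,CD,Sanz}. The divergence bounds of \cite{HR} extend an inequality of Sason \cite{Sason15} for finite spaces. Sharp inequalities between $f$-divergences reduce to finite-dimensional problems \cite{GSS}, and Sason \cite{Sason26} recently found the largest Kullback--Leibler divergence that is compatible with the two $\chi^2$ divergences. Our Section \ref{sec:div} treats the problem with these roles exchanged, by classical moment theory \cite{KS}. For diffusions, a variance bound in terms of the uniform control error appears already in \cite{ZHWS}. Bounding the relative error from the sampled weights alone can require far more samples than the estimation itself \cite{BenGal}.

The normalized weight is a stochastic exponential. Conditions on $A$ that make its moments finite are studied in \cite{GM,Kaz}, and we claim no novelty for the critical constant $(1+\sqrt2)^2$. Our contribution on this question is the exact behavior at that constant. A polynomial correction of a similar kind occurs in a different exponential integrability problem in \cite{IR}.

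Finding $\beta$ is the inverse first-passage problem. It was solved in \cite{Anulova,CCCS,EJ}, and we rely on the representation of the solution by Ekstr\"om and Janson \cite{EJ}. The closest precedent for our method is the work of Beiglb\"ock, Eder, Elgert and Schmock \cite{BEES}. They showed that, among stopping times $\rho$ with a given law, a first-passage time maximizes $\sE[\phi(B_\rho)]$ if $\phi'''>0$, $\phi$ grows polynomially and the law has enough moments; see also \cite{BM,DZ}. Stochastic orders were applied to the inverse first-passage problem in \cite{KK}. The idea that boundaries are extremal is thus not ours. We need it for a time-dependent functional of exponential growth and without moment assumptions, and we prove it in that form. The concave majorant in Section \ref{sec:explicit} and the logarithmic boundaries behind Section \ref{sec:threshold} are devices familiar from random energy models \cite{BK} and branching Brownian motion \cite{Bramson}.

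\subsection{Outline of the paper}

Section \ref{sec:div} gives the optimal form of the divergence bounds on an abstract probability space. Section \ref{sec:path} turns to diffusions. The main theorem is in Section \ref{sec:main}, explicit bounds and growth rates are in Section \ref{sec:explicit}, and the threshold for a finite relative error is in Section \ref{sec:threshold}. Section \ref{sec:examples} works out two examples and Section \ref{sec:conclusion} concludes. Longer proofs and auxiliary statements are collected in the appendix.

\section{Optimal bounds based on divergences}\label{sec:div}

Suppose that $\mathcal Z=\E_\nu[e^{-\mathcal W}]\in(0,\infty)$ is estimated with samples from a probability measure $\widetilde\nu$ equivalent to $\nu$. Let $\mathrm d\nu^*=\mathcal Z^{-1}e^{-\mathcal W}\dd\nu$ and $Z=\mathrm d\nu^*/\mathrm d\widetilde\nu$. A single weighted sample equals $\mathcal Z Z$, so its squared relative error is $r^2(\widetilde\nu)=\Var_{\widetilde\nu}(Z)$. Put
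\[
K=\KL(\nu^*|\widetilde\nu)=\E_{\widetilde\nu}[Z\log Z],\qquad K'=\KL(\widetilde\nu|\nu^*)=-\E_{\widetilde\nu}[\log Z],
\]
and let $m$ and $M$ be the essential infimum and supremum of $Z$. The proof of \cite[Proposition 2.7]{HR} gives
\begin{equation}\label{eq:HRdiv}
e^{K+mK'}-1\le r^2(\widetilde\nu)\le e^{K+MK'}-1 .
\end{equation}
To describe the best bounds in the same four quantities, call a probability law on $(0,\infty)$ \emph{compatible} if it integrates $x$, $x\log x$ and $-\log x$ to $1$, $K$ and $K'$.

\begin{proposition}[Optimal divergence bounds]\label{prop:div}
Let $K,K'\in(0,\infty)$.
\begin{enumerate}
\item[(a)] There is a compatible law $\pi_-$ with two atoms, both in $[m,M]$, and $r^2(\widetilde\nu)\ge\Var(\pi_-)$.
\item[(b)] If $m>0$ and $M<\infty$, there is a compatible law $\pi_+$ concentrated on $\{m,z,M\}$ for some $z\in(m,M)$, and $r^2(\widetilde\nu)\le\Var(\pi_+)$.
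\end{enumerate}
Both bounds are attained among the sampling problems with divergences $K,K'$ and $m\le Z\le M$.
\end{proposition}

\begin{proof}
See Appendix \ref{app:div}.
\end{proof}

\begin{remark}
Since \eqref{eq:HRdiv} applies to the extremal problems, these bounds are at least as strong as their counterparts in \eqref{eq:HRdiv}. For diffusions, a constant nonzero control error already gives $m=0$ and $M=\infty$, so other information is needed there.
\end{remark}

\section{Optimal bounds in path space}\label{sec:path}

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\P)$ satisfying the usual conditions, let $W$ be a $d$-dimensional Brownian motion and let $X$ solve
\[
\mathrm dX_t=b(X_t,t)\dd t+\sigma(X_t,t)\dd W_t .
\]
The quantity of interest is $\mathcal Z=\E[e^{-\mathcal W}]\in(0,\infty)$ with $\mathcal W=\int_0^Tf(X_t,t)\dd t+g(X_T)$. A \emph{control} is a progressively measurable process $u$ with $\int_0^T|u_t|^2\dd t<\infty$ a.s.\ for which
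\[
\frac{\mathrm d\P^u}{\mathrm d\P}=\exp\Big(\int_0^Tu_t\cdot\mathrm dW_t-\frac12\int_0^T|u_t|^2\dd t\Big)
\]
defines a probability measure. Feedback controls $u_t=u(X_t,t)$ are a special case. Under $\P^u$ the process $W^u=W-\int_0^\cdot u_t\dd t$ is a Brownian motion and $X$ has drift $b+\sigma u$. As in \cite{HR}, we assume that there is a control $u^*$ with $\mathrm d\P^{u^*}=\mathcal Z^{-1}e^{-\mathcal W}\dd\P$, and we call these data a \emph{sampling problem}. The relative error is given by
\[
r^2(u)=\mathcal Z^{-2}\Var_{\P^u}\Big(e^{-\mathcal W}\frac{\mathrm d\P}{\mathrm d\P^u}\Big)=\Var_{\P^u}\Big(\frac{\mathrm d\P^{u^*}}{\mathrm d\P^u}\Big)\in[0,\infty].
\]

Let $\delta=u^*-u$, $A_t=\int_0^t|\delta_s|^2\dd s$ and $A=A_T$. The law of $A$ depends on the dynamics under which it is observed. To treat the different choices together, we fix
\[
\theta\in[0,2],\qquad \kappa=2-\theta,\qquad \P_\theta=\P^{u+\theta\delta},
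\]
and write $\E_\theta$ for the expectation under $\P_\theta$. The value $\theta=0$ gives the simulated process and $\theta=1$ the optimal one. A control $u$ is \emph{admissible} if $u+\theta\delta$ is also a control, which is automatic in these two cases.

We also use a scalar reference process $B$, which under $\sP_c$ is a Brownian motion with drift $c$ started at zero, and an independent uniform variable $U$ on $[0,1]$. We abbreviate $\sP=\sP_0$ and write $\sE_c$, $\sE$ for the expectations.

\subsection{The range of the relative error}\label{sec:main}

A \emph{survival function} is a nonincreasing, right-continuous $S:[0,\infty)\to[0,1]$ with $S(0)=1$ and $S(\infty)=0$. For a lower semicontinuous $\beta:[0,\infty)\to[-\infty,\infty]$ put
\begin{equation}\label{eq:tau}
\tau_c=\inf\{a>0: B_a\ge\beta(a)+ca\},\qquad c\in\R .
\end{equation}
These times increase with $c$. By \cite[Theorems 2.3, 2.5 and 2.6]{EJ}, every survival function $S$ has a boundary $\beta$ with $\sP(\tau_0>a)=S(a)$ for all $a$. It is unique up to trivial modifications, and for $a>0$ and $x\in\R$,
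\begin{equation}\label{eq:EJ}
\sP(B_a\le x,\ \tau_0>a)=\inf_\zeta\sE\big[S(a-\zeta)\one_{\{\zeta<a\}}+\one_{\{\zeta=a,\ x+B_a\ge0\}}\big],
\end{equation}
where $\zeta$ runs over the stopping times of $B$ with values in $[0,a]$.

\begin{theorem}[Optimal bounds for the path space relative error]\label{thm:main}
Let $S$ be a survival function and let $\tau_c$ be the times \eqref{eq:tau} for its boundary.
\begin{enumerate}
\item[(a)] Every admissible control with $\P_\theta(A>a)=S(a)$ for all $a\ge 0$ satisfies
\begin{equation}\label{eq:main}
\sE\big[e^{\tau_{-\kappa}}\big]\;\le\;1+r^2(u)\;\le\;\sE\big[e^{\tau_{\kappa}}\big].
\end{equation}
For the upper bound it suffices that $\P_\theta(A>a)\le S(a)$ for all $a\ge0$.
\item[(b)] Fix any sampling problem and consider the admissible controls for which $A$ has survival function $S$ under $\P_\theta$. The supremum of $1+r^2(u)$ over them equals the upper bound, and it is attained if it is finite. The lower bound is attained whenever $\sP(\tau_\theta<\infty)=1$. This holds for every $S$ if $\theta=0$, and for every $\theta$ if $S$ has bounded support.
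\item[(c)] Fix $L>0$ and a sign. There is a sequence of sampling problems with $d=2$, $\sigma=I$ and smooth bounded drifts, and of smooth bounded feedback controls, such that $A\le L$, the law of $A$ under $\P_\theta$ converges weakly to that of $\tau_0\wedge L$ under $\sP$, and $1+r^2(u)\to\sE[e^{\tau_{\pm\kappa}\wedge L}]$.
\end{enumerate}
\end{theorem}

The proof rests on three lemmas, which are proved in Appendix \ref{app:path}. The first two translate between controls and stopping times.

\begin{lemma}[Time change]\label{lem:time}
Let $u$ be admissible. On an extension of $(\Omega,\P_\theta)$ there are a filtration $(\mathcal G_a)$, for which $A$ is a stopping time, and a standard $(\mathcal G_a)$-Brownian motion $B$ with $\int_0^t\delta_s\cdot\mathrm dW_s^{u+\theta\delta}=B_{A_t}$. Moreover,
\begin{align}
1+r^2(u)&=\E_\theta\big[e^{\kappa B_A+(1-\kappa^2/2)A}\big],\label{eq:terminal}\\
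r^2(u)&=\int_0^\infty e^a\,\E_\theta\big[e^{\kappa B_a-\kappa^2a/2};\,A>a\big]\dd a.\label{eq:running}
\end{align}
\end{lemma}

\begin{lemma}[Realization of stopping times]\label{lem:real}
Let $\rho$ be a stopping time of the right-continuous filtration generated by $U$ and $B$, with $\sP_c(\rho<\infty)=1$ for $c\in\{-\theta,0,1-\theta\}$. Every sampling problem has an admissible control such that the law of $A$ under $\P_\theta$ is the law of $\rho$ under $\sP$, and $1+r^2(u)=\sE_\kappa[e^\rho]$.
\end{lemma}

The third says that stopping at the boundary leaves the surviving paths as low as possible, at all times simultaneously.

\begin{lemma}[Comparison of surviving paths]\label{lem:comp}
Let $B$ be a standard Brownian motion for some filtration $(\mathcal G_a)$ under a probability measure $P$, and let $\rho$ be a $(\mathcal G_a)$-stopping time with $P(\rho>a)\le S(a)$ for all $a\ge0$. Then
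\[
P(B_a\le x,\ \rho>a)\le\sP(B_a\le x,\ \tau_0>a)\qquad\text{for all }a>0,\ x\in\R .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Take $B$ from Lemma \ref{lem:time}. Lemma \ref{lem:comp}, applied to $-B$ and $A$, gives $\P_\theta(B_a\ge x,A>a)\le\sP(-B_a\ge x,\tau_0>a)$ for all $x$. Since $x\mapsto e^{\kappa x}$ is nonnegative and nondecreasing,
\[
\E_\theta\big[e^{\kappa B_a-\kappa^2a/2};A>a\big]\le\sE\big[e^{-\kappa B_a-\kappa^2a/2};\tau_0>a\big]=\sP_{-\kappa}(\tau_0>a)=\sP(\tau_\kappa>a).
\]
If $A$ has survival function exactly $S$, we apply Lemma \ref{lem:comp} to $B$ and subtract both sides from $S(a)$. This gives $\P_\theta(B_a>x,A>a)\ge\sP(B_a>x,\tau_0>a)$, and hence
\[
\E_\theta\big[e^{\kappa B_a-\kappa^2a/2};A>a\big]\ge\sP_\kappa(\tau_0>a)=\sP(\tau_{-\kappa}>a).
\]
Inserting the two estimates into \eqref{eq:running} proves \eqref{eq:main}.

(b) Let $\rho_\pm=\inf\{a>0:\mp B_a\ge\beta(a)\}$. The law of $\rho_\pm$ under $\sP_c$ is the law of $\tau_{\pm c}$ under $\sP$. If $\tau_\theta<\infty$ a.s., then $\rho_-$ satisfies the hypothesis of Lemma \ref{lem:real}, and the resulting control attains the lower bound. The condition holds for $\theta=0$ because $S(\infty)=0$. It holds for bounded $\tau_0$ because the measures $\sP_c$ are equivalent on bounded time intervals.

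If the upper bound is finite, then $\tau_c<\infty$ a.s.\ for all $c\le\kappa$. Lemma \ref{lem:real} then applies to $\rho_+$, and the upper bound is attained. If it is infinite, then $S(L)>0$ for all $L$. Let $\rho=\rho_+$ on $\{\rho_+\le L\}$. On the complement let $\rho$ be a function of $U$ that has the law of $\tau_0$ conditioned on $\tau_0>L$. This stopping time is always finite and has survival function $S$ under $\sP$. Lemma \ref{lem:real} gives a control with $1+r^2(u)\ge\sE[e^{\tau_\kappa\wedge L}]$, and we let $L\to\infty$.

(c) See Appendix \ref{app:path}.
\end{proof}

\begin{remark}[Relation to the earlier bounds]
For $\theta=2$, \eqref{eq:main} is the identity $1+r^2(u)=\E_2[e^A]$ of \cite{HR}. Applying \eqref{eq:HR} to the problems in part (c) and letting $L\to\infty$ shows that, for every $S$,
\[
\sE[e^{\tau_{-1}}]\ge\exp\big(\tfrac12\sE[\tau_0]\big),\qquad \sE[e^{\tau_2}]\le\sE\big[e^{(1+\sqrt2)^2\tau_0}\big]^{\sqrt2-1}.
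\]
So the cases $\theta=1$ and $\theta=0$ sharpen the two sides of \eqref{eq:HR}. The case $\theta=0$ also gives a lower bound in terms of the simulated process.
\end{remark}

\begin{remark}[An atom at zero]
The normalization $S(0)=1$ loses nothing. The event $\{A>0\}$ belongs to $\mathcal G_0$ and is independent of $B$. If it has probability $p\in(0,1)$, conditioning on it in \eqref{eq:running} gives \eqref{eq:main} for the conditional law of $A$, with $r^2(u)/p$ in place of $r^2(u)$.
\end{remark}

\subsection{Explicit bounds and exponential growth}\label{sec:explicit}

The boundary $\beta$ is rarely available in closed form, so we record bounds that involve only $S$. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}[Gaussian bounds]\label{cor:gauss}
If $u$ is admissible and $S(a)=\P_\theta(A>a)$, then
\[
\int_0^\infty e^a\,\Phi\big(\Phi^{-1}(S(a))-\kappa\sqrt a\big)\dd a\;\le\; r^2(u)\;\le\;\int_0^\infty e^a\,\Phi\big(\Phi^{-1}(S(a))+\kappa\sqrt a\big)\dd a .
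\]
\end{corollary}

\begin{proof}
Among events of probability $S(a)=\Phi(z)$, the integral of $e^{\kappa B_a-\kappa^2a/2}$ is smallest on $\{B_a\le z\sqrt a\}$ and largest on $\{B_a\ge-z\sqrt a\}$. The two values are $\Phi(z\mp\kappa\sqrt a)$. Now use \eqref{eq:running}.
\end{proof}

If $a_1\le A\le a_2$, this gives $e^{a_1}\le1+r^2(u)\le e^{a_2}$, which contains \cite[Corollary 3.6]{HR}. The corollary treats each value of $a$ separately. The next bound uses that a path with $A>a$ has also passed every earlier level, and it has the correct exponential order.

Let $H=-\log S$. If $S(a)>0$, let $\widehat H_a$ be the least concave majorant of $H$ on $[0,a]$ and put
\begin{equation}\label{eq:D}
D(a)=\frac12\int_0^a\Big(\sqrt{2\widehat H_a'(s)}-\kappa\Big)_+^2\dd s .
\end{equation}
If $S(a)=0$, put $D(a)=\infty$.

\begin{proposition}[Worst-case growth rate]\label{prop:rate}
Let $S$ be a survival function.
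\begin{enumerate}
\item[(a)] Every admissible control with $\P_\theta(A>a)\le S(a)$ for all $a\ge0$ satisfies
\[
r^2(u)\le\int_0^\infty e^{a-D(a)}\dd a .
\]
\item[(b)] Suppose that this integral is finite. Let $R_n$ be the supremum of $1+r^2(u)$ over the admissible controls for which $A$ has survival function $S_n(a)=S(a/n)^n$ under $\P_\theta$. Then
\[
\lim_{n\to\infty}\frac1n\log R_n=\sup_{a\ge0}\big(a-D(a)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix \ref{app:path}.
\end{proof}

\begin{remark}[High dimensions and long time horizons]
The scaling in (b) reads $\P_\theta(A>na)=e^{-nH(a)}$. This is the form of a Chernoff bound for a control error that accumulates over $n$ independent coordinates or time intervals. No convexity of $H$ is required, so the result also covers tails with plateaus, which describe a small set of trajectories that keep accumulating error.
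\end{remark}

\subsection{The threshold for a finite relative error}\label{sec:threshold}

We now ask how heavy the tail of $A$ may be before the variance can become infinite. Let $\theta\in[0,2)$ and
\begin{equation}\label{eq:constants}
v=\kappa+\sqrt2,\qquad\lambda=\frac{v^2}2,\qquad\alpha=\frac\kappa v,\qquad\gamma_*=\frac{\kappa}{2\sqrt2}=\frac{\alpha}{2(1-\alpha)} .
\end{equation}
For $\theta=0$ we have $\lambda=(1+\sqrt2)^2$, $1-\alpha=\sqrt2-1$ and $\gamma_*=1/\sqrt2$.

\begin{theorem}[Exact conditions at the critical rate]\label{thm:threshold}
Fix any sampling problem.
\begin{enumerate}
\item[(a)] Let $w:[0,\infty)\to(0,\infty)$ be nonincreasing, with $(1+a)^{3/2}w(a)$ nondecreasing. All admissible controls with $\P_\theta(A>a)=O(e^{-\lambda a}w(a))$ have finite relative error if and only if
\begin{equation}\label{eq:test}
\int_1^\infty a^{-3\alpha/2}\,w(a)^{1-\alpha}\dd a<\infty .
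\end{equation}
\item[(b)] Let $G_\gamma=\E_\theta[e^{\lambda A}(1+A)^{-\gamma}]$. For $0\le\gamma<\gamma_*$ there is a constant $C$, depending only on $\theta$ and $\gamma$, such that every admissible control satisfies
\begin{equation}\label{eq:weighted}
1+r^2(u)\le C\,\big(G_\gamma\,(1+\log G_\gamma)^{2\gamma}\big)^{1-\alpha}.
\end{equation}
There is an admissible control with $G_{\gamma_*}<\infty$ and $r(u)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:path}.
\end{proof}

\begin{remark}
Let $\theta=0$ and let $\P^u(A>a)$ be of order $a^{-p}e^{-(1+\sqrt2)^2a}$. The upper bound in \eqref{eq:HR} is finite only for $p>1$. By \eqref{eq:test}, such a tail guarantees a finite relative error exactly when $p>1-1/\sqrt2\approx0.293$. For $\gamma=0$, \eqref{eq:weighted} is the upper bound in \eqref{eq:HR} up to the constant. Section \ref{sec:linear} shows that the power of the logarithm in \eqref{eq:weighted} cannot be lowered for $\theta=0$.
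\end{remark}

\section{Examples}\label{sec:examples}

In the following two cases the bounds of Theorem \ref{thm:main} have a closed form.

\subsection{A control error with two levels}

Suppose that under $\P_\theta$ the variable $A$ equals $a_2$ with probability $\Phi(z)$ and $a_1\in(0,a_2)$ otherwise. The boundary is $\beta(a_1)=z\sqrt{a_1}$, with $\beta=\infty$ elsewhere on $(0,a_2)$ and $\beta=-\infty$ on $[a_2,\infty)$. The smallest and largest values of $1+r^2(u)$ are therefore
\[
e^{a_1}+(e^{a_2}-e^{a_1})\,\Phi\big(z\mp\kappa\sqrt{a_1}\big).
\]
Take $\theta=0$, $a_1=n\ge1$, $a_2=9n$ and $z=-6\sqrt n$. Since $\Phi(-4\sqrt n)\le\frac12e^{-8n}$, every such control satisfies
\[
e^n\le1+r^2(u)\le\tfrac32e^n .
\]
A uniform bound on $\delta$ cannot give less than $e^{9n}$. Tuning the exponents in H\"older's inequality does not help either. The upper bound in \eqref{eq:HR} is one member of the family $\E_{\P^u}[e^{q(2p-1)A}]^{1/q}$, $1/p+1/q=1$, from the appendix of \cite{HR}. Since $\Phi(-6\sqrt n)\ge e^{-18n}/(18\sqrt n)$ and $9(2p-1)-18/q\ge9$, every member is at least $e^{9n}/(18\sqrt n)$.

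For the lower bound take $\theta=1$ and $z=\sqrt{a_1}$. Then $1+r^2(u)\ge\frac12e^{a_2}$, while the left side of \eqref{eq:HR} is at most $e^{a_2/2}$.

\subsection{An inverse Gaussian control error}\label{sec:linear}

Let $\theta=0$ and $\beta(a)=h-va$, with $h\ge1$ and $v=2+\sqrt2$. Then $\tau_c$ is the time at which a Brownian motion with drift $\mu=v-c$ reaches $h$. For $\mu>0$ and $s\le\mu^2/2$ we have $\sE[e^{s\tau_c}]=\exp(h(\mu-\sqrt{\mu^2-2s}))$. The largest value of $1+r^2(u)$ is thus $\sE[e^{\tau_2}]=e^{\sqrt2h}$.

Multiplying the law of $\tau_0$ by $e^{\lambda a-vh}$ gives the law of the driftless passage time $h^2/\xi^2$, where $\xi$ is standard normal. Hence, uniformly in $h\ge1$,
\[
G_\gamma=e^{vh}\,\sE\big[(1+h^2/\xi^2)^{-\gamma}\big]\asymp e^{vh}h^{-2\gamma}.
\]
Since $v(1-\alpha)=\sqrt2$, the right side of \eqref{eq:weighted} is of order $e^{\sqrt2h}$. So \eqref{eq:weighted} is attained up to a constant for every $\gamma\in[0,\gamma_*)$ and arbitrarily large $G_\gamma$.

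\section{Conclusion and outlook}\label{sec:conclusion}

For each law of the accumulated control error under the simulated dynamics, we have found the infimum and the supremum of the relative error. A further improvement must therefore use more than this law. We have also identified the worst-case growth rate and the exact condition for a finite variance at the critical exponential tail.

The controls that attain the bounds depend on the path. Smooth feedback controls approach them, but the drift is allowed to vary along the approximation. For one fixed diffusion the range over feedback controls may be smaller, and we have not determined it. We also leave open whether the lower bound is optimal when $0<\theta<2$ and $\tau_\theta$ is infinite with positive probability. Finally, like the bounds of \cite{HR}, ours require information on $u^*-u$. It would be useful to derive tail estimates for $A$ from computable quantities, such as the residual in the Hamilton--Jacobi--Bellman equation.

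\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:div}}\label{app:div}

\begin{proof}[Proof of Proposition \ref{prop:div}]
Let $V$ be the span of $1,x,\log x,x\log x$ on $(0,\infty)$. For $h\in V$ the function $x^2h''(x)$ is affine. By Rolle's theorem, a nonzero $h\in V$ has at most three zeros, counted with multiplicity. So the four functions form a Chebyshev system, and Hermite interpolation from $V$ at any four nodes is possible.

We use the following theorem on a Chebyshev system of four functions on a compact interval \cite[Chapter II, Sections 2--3]{KS}. A boundary point of the moment space is represented by a measure with at most two atoms, of which at most one is interior. An interior point has a representation by two interior atoms, and another by the two endpoints and one interior atom. Applied on $[m,M]$, this yields $\pi_+$ under the assumptions of (b).

For (a), recall that the mean of an integrable random vector lies in the convex hull of any set that carries its law. Applied to $(Z,Z\log Z,\log Z)$, this gives a compatible law with finitely many atoms in $[m,M]\cap(0,\infty)$. The cited theorem, on the smallest interval containing these atoms, yields $\pi_-$. A single atom is impossible because $K>0$.

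Let $h\in V$ interpolate $x^2$ at nodes $x_1,\dots,x_4$, and put $F(x)=x^2-h(x)$. Then $x^2F''(x)$ is a polynomial of degree two, so $F$ has at most four zeros with multiplicity. As $F(x)\to\infty$ for $x\to\infty$, the function $F$ has the sign of $\prod_i(x-x_i)$. If $\pi$ is compatible and concentrated on the nodes, then
\[
\E_{\widetilde\nu}[h(Z)]=\int h\dd\pi=\int x^2\dd\pi,\qquad\text{so}\qquad r^2(\widetilde\nu)-\Var(\pi)=\E_{\widetilde\nu}[F(Z)].
\]
Taking each atom of $\pi_-$ as a double node gives $F\ge0$. Taking the nodes $m,z,z,M$ gives $F\le0$ on $[m,M]$. This proves both inequalities. They are attained by $\nu=\widetilde\nu=\pi_\pm$ and $\mathcal W(x)=-\log x$, for which $Z(x)=x$.
\end{proof}

\subsection{Proofs for Section \ref{sec:path}}\label{app:path}

\begin{proof}[Proof of Lemma \ref{lem:time}]
Under $\P_\theta$, the process $N_t=\int_0^t\delta_s\cdot\mathrm dW_s^{u+\theta\delta}$ is a continuous local martingale with quadratic variation $A_t$. The first assertion is the Dambis--Dubins--Schwarz theorem \cite[Chapter V, Theorem 1.7]{RY}. By Girsanov's theorem, the density processes of $\P^{u^*}$ with respect to $\P^u$, and of $\P^u$ with respect to $\P_\theta$, are
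\[
Z_t=e^{N_t+(\theta-1/2)A_t},\qquad \widetilde Z_t=e^{-\theta N_t-\theta^2A_t/2}.
\]
They satisfy $Z_t^2\widetilde Z_t=e^{\kappa N_t+(1-\kappa^2/2)A_t}$. Since $1+r^2(u)=\E_{\P^u}[Z_T^2]$, this gives \eqref{eq:terminal}.

The process $Z$ is a true continuous martingale under $\P^u$. Hence $\E_{\P^u}[Z_T^2]-1=\E_{\P^u}[\langle Z\rangle_T]$, where one side is finite exactly when the other is. Let $T_a=\inf\{t:A_t>a\}\wedge T$. Then
\[
\langle Z\rangle_T=\int_0^TZ_t^2\dd A_t=\int_0^\infty Z_{T_a}^2\one_{\{A>a\}}\dd a .
\]
The event $\{A>a\}=\{T_a<T\}$ belongs to $\mathcal F_{T_a}$, and on it $A_{T_a}=a$ and $N_{T_a}=B_a$. Tonelli's theorem and the change of measure on $\mathcal F_{T_a}$ give \eqref{eq:running}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
We work under $\P^{u^*}$ and let $W^*$ be the first coordinate of $W^{u^*}$. Put $\psi(t)=(T-t)^{-1}\one_{\{T/2<t<T\}}$ and $a(t)=\int_0^t\psi^2(s)\dd s$, so that $a(t)\uparrow\infty$ as $t\uparrow T$. Define
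\[
U=\Phi\big(W^*_{T/2}/\sqrt{T/2}\big),\qquad B_{a(t)}=\int_0^t\psi(s)\dd W^*_s+(1-\theta)a(t).
\]
Then $(U,B)$ has the law $\sP_{1-\theta}$. Evaluate $\rho$ at this pair, and set $\delta_t=\psi(t)\one_{\{a(t)<\rho\}}e_1$ and $u=u^*-\delta$. These processes are progressively measurable, and $A=\rho<\infty$ a.s.

For $\eta\in\{0,\theta\}$, the candidate density of $\P^{u+\eta\delta}$ with respect to $\P^{u^*}$ is the stochastic exponential of $-(1-\eta)\int\delta\cdot\mathrm dW^{u^*}$. This is the density process of $\sP_{\eta-\theta}$ with respect to $\sP_{1-\theta}$, evaluated at $\rho$. Its expectation is $\sP_{\eta-\theta}(\rho<\infty)=1$. So $u$ is an admissible control, and under $\P_\theta$ the triple $(U,\rho,B_{\cdot\wedge\rho})$ has the same law as under $\sP$. Finally, $\int_0^t\delta\cdot\mathrm dW^{u+\theta\delta}=B_{A_t}$, so \eqref{eq:running} gives $r^2(u)=\int_0^\infty e^a\,\sP_\kappa(\rho>a)\dd a=\sE_\kappa[e^\rho]-1$.
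\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
The reversed process $B'_s=B_{a-s}-B_a$, $0\le s\le a$, is a Brownian motion, and its path on $[0,s]$ is independent of $\mathcal G_{a-s}$. Let $\zeta$ be a stopping time of $B'$ with values in $[0,a]$.

Choose nested grids $J_n\subset[0,a)$ with mesh tending to zero, each an increasing sequence that starts at $0$ and converges to $a$. We arrange that their union contains every $s\in[0,a)$ for which $S$ jumps at $a-s$. On $\{\zeta<a\}$ let $\zeta_n=\min\{s\in J_n:s\ge\zeta\}$. For $s\in J_n$, the event $\{\zeta<a,\zeta_n=s\}$ is independent of $\{\rho>a-s\}\in\mathcal G_{a-s}$. Therefore
\[
P(\rho>a,\ \zeta<a)\le\sum_{s\in J_n}P(\rho>a-s)\,P(\zeta<a,\ \zeta_n=s)\le E\big[S(a-\zeta_n);\zeta<a\big].
\]
If $S$ jumps at $a-\zeta$, then $\zeta_n=\zeta$ for large $n$. Otherwise $S(a-\zeta_n)\to S(a-\zeta)$ by continuity. Since $B_a\le x$ means $x+B'_a\ge0$, dominated convergence gives
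\[
P(B_a\le x,\ \rho>a)\le E\big[S(a-\zeta)\one_{\{\zeta<a\}}+\one_{\{\zeta=a,\ x+B'_a\ge0\}}\big].
\]
Take the infimum over $\zeta$ and use \eqref{eq:EJ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Take $T=L$, $X_0=0$ and $f=g=0$, so that $u^*=0$. For $\eta\in(0,L)$ and $\varepsilon>0$, let $O$ be the open $\varepsilon$-neighborhood in $\R^2$ of the closed set
\[
F_\eta=\{(t,y):\eta\le t\le L,\ \mp y\ge\beta(t)\}.
\]
Choose a smooth $\chi:\R^2\to[0,1]$ with bounded derivatives and $\{\chi>0\}=O$. Choose a smooth $\varphi:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $k\ge1$ define
\[
\delta(x,t)=\varphi(x_2/k)e_1,\qquad u=-\delta,\qquad b(x,t)=(1-\theta)\delta(x,t)+k^2\chi(t,x_1)e_2 .
\]
The control is bounded, hence admissible, and $A\le L$. Write $(B,\widetilde B)$ for the $\P_\theta$-Brownian motion $W^{u+\theta\delta}$. Since $b+u+\theta\delta=k^2\chi e_2$,
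\[
X^1_t=B_t,\qquad X^2_t/k=k\int_0^t\chi(s,B_s)\dd s+\widetilde B_t/k .
\]
Let $\rho_O$ be the entry time of $(t,B_t)$ into $O$. The integral vanishes for $t<\rho_O$ and is positive for $t>\rho_O$. So $\delta_t\to\one_{\{t<\rho_O\}}e_1$ for $t\ne\rho_O$ as $k\to\infty$. By It\^o's isometry, with $N_T=\int_0^T\delta\cdot\mathrm dW^{u+\theta\delta}$, the pair $(N_T,A)$ converges in law to $(B_{\rho_O\wedge L},\rho_O\wedge L)$.

As $\varepsilon\downarrow0$, the time $\rho_O\wedge L$ increases to the minimum of $L$ and the entry time into $F_\eta$. This minimum equals $\rho_\pm\wedge L$ once $\eta<\rho_\pm$, where $\rho_\pm$ is as in the proof of part (b), and $\rho_\pm>0$ a.s. Along a diagonal sequence, $(N_T,A)$ thus converges in law to $(B_{\rho_\pm\wedge L},\rho_\pm\wedge L)$. Since $A\le L$, the variables $e^{\kappa N_T+(1-\kappa^2/2)A}$ are bounded in $L^2$. By \eqref{eq:terminal}, $1+r^2(u)\to\sE_\kappa[e^{\rho_\pm\wedge L}]=\sE[e^{\tau_{\pm\kappa}\wedge L}]$.
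\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
(a) By Theorem \ref{thm:main}, it suffices to show that $p:=\sP_\kappa(\rho_+>a)=\sP(\tau_\kappa>a)$ is at most $e^{-D(a)}$. If $S(a)=0$, then $p=0$. Otherwise $p>0$, and we let $R=\sP_\kappa(\,\cdot\mid\rho_+>a)$ on $C([0,a])$.

The measure $R$ has a bounded density with respect to $\sP_\kappa$. By F\"ollmer's entropy formula \cite{Follmer,Lehec}, $B$ has an adapted drift $\omega$ under $R$ such that, for all $c\in\R$ and $t\le a$, the relative entropy of $R$ with respect to $\sP_c$ on $\sigma(B_s:s\le t)$ equals $\frac12\int_0^tE_R[(\omega_s-c)^2]\dd s<\infty$. Put $j(s)=\frac12E_R[\omega_s^2]$.

The event $\{\rho_+>t\}$ has probability one under $R$ and $S(t)$ under $\sP$. So the case $c=0$ gives $\int_0^tj(s)\dd s\ge H(t)$ for all $t\le a$. The case $c=\kappa$, $t=a$ and the triangle inequality in $L^2(R)$ give
\[
-\log p=\frac12\int_0^aE_R\big[(\omega_s-\kappa)^2\big]\dd s\ge\frac12\int_0^a\big(\sqrt{2j(s)}-\kappa\big)_+^2\dd s .
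\]
By Lemma \ref{lem:hull}, the right side is at least $D(a)$.

(b) Let $\Gamma=\sup_a(a-D(a))\ge0$. The function \eqref{eq:D} associated with $S_n$ is $nD(\cdot/n)$. By (a),
\[
R_n\le1+n\int_0^\infty e^{n(a-D(a))}\dd a\le1+ne^{(n-1)\Gamma}\int_0^\infty e^{a-D(a)}\dd a,
\]
so $\limsup_n n^{-1}\log R_n\le\Gamma$.

For the converse, fix $\varepsilon>0$ and $a>0$ with $S(a)>0$. On $[0,na]$ define
\[
\omega(s)=\max\Big\{\sqrt{2\widehat H_a'(s/n)},\,\kappa\Big\},\qquad I(s)=\frac12\int_0^s\omega^2(t)\dd t,\qquad\Lambda_s=\int_0^s\omega(t)\dd B_t-I(s).
\]
Then $I(s)\ge nH(s/n)$ and $I(na)=O(n)$. Let $\rho=0$ if $U>e^{-\varepsilon n}$, and otherwise let $\rho=\inf\{s:\Lambda_s<I(s)-\varepsilon n\}\wedge na$. Since $\sE[e^{\Lambda_s}]=1$, Markov's inequality gives, for $s<na$,
\[
\sP(\rho>s)\le e^{-\varepsilon n}\,\sP\big(\Lambda_s\ge I(s)-\varepsilon n\big)\le e^{-I(s)}\le S_n(s).
\]
Lemma \ref{lem:real} and Theorem \ref{thm:main}(a),(b) now show that $R_n\ge\sE_\kappa[e^\rho]\ge e^{na-\varepsilon n}\,\sP_\kappa(E_n)$, where $E_n$ is the event that $\Lambda_s\ge I(s)-\varepsilon n$ for all $s\le na$.

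Let $\sP_\omega$ be the law of Brownian motion with drift $\omega$ on $[0,na]$. Under $\sP_\omega$, the process $\Lambda-I$ is a centered martingale with variance $O(n)$, so $\sP_\omega(E_n)\to1$ by Doob's inequality. Moreover $\KL(\sP_\omega|\sP_\kappa)=\frac12\int_0^{na}(\omega-\kappa)^2\dd s=nD(a)$. The data processing inequality for the partition $\{E_n,E_n^c\}$ gives
\[
-\log\sP_\kappa(E_n)\le\frac{nD(a)+\log2}{\sP_\omega(E_n)}=nD(a)+o(n).
\]
Hence $\liminf_n n^{-1}\log R_n\ge a-D(a)-\varepsilon$. Since $a$ and $\varepsilon$ are arbitrary and $R_n\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
The constants $c,C>0$ may change from line to line. They depend only on $\theta$ and $\gamma$ in part (b). In part (a) they may also depend on $w$ and on the constant in the tail assumption.

\emph{Step 1: H\"older's inequality on blocks.} Take $B$ from Lemma \ref{lem:time} and put $q(s)=\E_\theta[e^{vB_s-\lambda s};A>s]$. By \eqref{eq:constants}, the integrand in \eqref{eq:terminal} is
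\[
\Xi:=e^{\kappa B_A+(1-\kappa^2/2)A}=\big(e^{vB_A-\lambda A}\big)^\alpha\big(e^{\lambda A}\big)^{1-\alpha}.
\]
H\"older's inequality and optional stopping for the martingale $e^{vB_a-\lambda a}$ give, for $s>0$,
\begin{equation}\label{eq:blocks}
\E_\theta[\Xi;A\le s]\le\E_\theta[e^{\lambda A};A\le s]^{1-\alpha},\qquad
\E_\theta[\Xi;s<A\le2s]\le q(s)^\alpha\,\E_\theta[e^{\lambda A};s<A\le2s]^{1-\alpha}.
\end{equation}

\emph{Step 2: decay of $q$.} We claim that if $G\ge1$ and $\P_\theta(A>a)\le G(1+a)e^{-\lambda a}$ for all $a\ge0$, then
\begin{equation}\label{eq:q}
q(s)\le C(1+\log G)\,s^{-1/2},
\end{equation}
with $C$ depending only on $\theta$. Fix an integer $N>s$ and let $\mathrm dQ=e^{vB_N-\lambda N}\dd\P_\theta$ on $\mathcal G_N$. Under $Q$, the process $Y_a=B_a-va$ is a Brownian motion on $[0,N]$. The stopping time $\rho=(\lceil A\rceil\vee1)\wedge N$ satisfies $q(s)=Q(A>s)\le Q(\rho\ge s)$. For $1\le n\le N$,
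\[
E_Q[e^{-vY_n};\rho=n]=e^{\lambda n}\,\P_\theta(\rho=n)\le e^\lambda Gn .
\]
Here we used $G\ge1$ for $n=1$, and $\{\rho=n\}\subset\{A>n-1\}$ for $n\ge2$. Summing over $n$ gives $E_Q[e^{-vY_\rho}\rho^{-3}]\le2e^\lambda G$. Write $y^-=\max(-y,0)$. As $e^{vy^-}\le1+e^{-vy}$, Jensen's inequality yields
\[
vE_Q[Y_\rho^-]\le\log(1+2e^\lambda G)+3E_Q[\log\rho].
\]
Lemma \ref{lem:persist} now proves \eqref{eq:q}.

\emph{Step 3: the upper bounds.} Under the tail assumption in (a), $w$ is bounded, so \eqref{eq:q} gives $q(s)\le Cs^{-1/2}$. Integration by parts gives $\E_\theta[e^{\lambda A};s<A\le2s]\le Csw(s)$ for $s\ge1$. By \eqref{eq:blocks} and the monotonicity of $w$,
\[
\E_\theta[\Xi;s<A\le2s]\le Cs^{1-3\alpha/2}w(s)^{1-\alpha}\le C\int_{s/2}^sa^{-3\alpha/2}w(a)^{1-\alpha}\dd a .
\]
Also $\E_\theta[\Xi;A\le1]\le e^\lambda$. Summing over $s=1,2,4,\dots$ shows that \eqref{eq:test} implies $r(u)<\infty$.

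For \eqref{eq:weighted} we may assume $G=G_\gamma<\infty$. Since $\gamma<1\le\lambda$, the function $e^{\lambda a}(1+a)^{-\gamma}$ increases from $1$. So $G\ge1$, and Step 2 applies by Markov's inequality. Put $L=1+\log G$. By \eqref{eq:blocks}, $\E_\theta[\Xi;A\le L^2]\le C(GL^{2\gamma})^{1-\alpha}$, and for $s=2^nL^2$ with $n\ge0$,
\[
\E_\theta[\Xi;s<A\le2s]\le C\,2^{-n\alpha/2}\big(G\,2^{n\gamma}L^{2\gamma}\big)^{1-\alpha}=C\,2^{-n(1-\alpha)(\gamma_*-\gamma)}\big(GL^{2\gamma}\big)^{1-\alpha}.
\]
Summation over $n$ proves \eqref{eq:weighted}.

\emph{Step 4: necessity of \eqref{eq:test}.} Put $\ell(a)=v^{-1}\log\big((1+a)^{3/2}w(a)/w(0)\big)$. The assumptions on $w$ give $\ell(0)=0$ and
\begin{equation}\label{eq:ell}
0\le\ell(a)-\ell(s)\le\frac3{2v}\log\frac{1+a}{1+s}\qquad(0\le s\le a).
\end{equation}
On the reference space let $Y_a=B_a-va$ and $\rho=\inf\{a:Y_a\le-1-\ell(a)\}$. Since $\ell$ grows at most logarithmically and $v>1$, the time $\rho$ is a.s.\ finite when $B$ has drift at most $1$. So Lemma \ref{lem:real} provides an admissible control. Changing measure to $\sP_v$, under which $Y$ is a standard Brownian motion, and using $v-\kappa=\sqrt2$, we find
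\begin{equation}\label{eq:tilted}
\P_\theta(A>a)=e^{-\lambda a}\,\sE_v[e^{-vY_a};\rho>a],\qquad r^2(u)=\int_0^\infty\sE_v[e^{-\sqrt2Y_a};\rho>a]\dd a .
\end{equation}
Brownian motion killed at zero has the transition density
\[
k_t(y,z)=(2\pi t)^{-1/2}\big(e^{-(y-z)^2/2t}-e^{-(y+z)^2/2t}\big),\qquad y,z>0.
\]
By the mean value theorem, $k_t(y,z)\le z/t$. Also $k_t(y,z)\ge c\,yz\,t^{-3/2}$ as long as $y/\sqrt t$ and $z/\sqrt t$ stay bounded. Let $a\ge2$.

For the tail of $A$, note that $Y^-_{\rho\wedge N}\le1+\ell(\rho\wedge N)$ for every $N$. By \eqref{eq:ell} and Lemma \ref{lem:persist}, $\sP_v(\rho>a/2)\le Ca^{-1/2}$. On $\{\rho>a\}$ the process $Y$ stays above $-1-\ell(a)$ during $[a/2,a]$. The Markov property at time $a/2$ gives
\[
\sE_v[e^{-vY_a};\rho>a]\le Ca^{-1/2}e^{v(1+\ell(a))}\int_0^\infty e^{-vz}\,\frac{2z}a\dd z\le Ca^{-3/2}e^{v\ell(a)}\le Cw(a).
\]
So the control satisfies the tail assumption.

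For the relative error, consider the following two requirements. First, $Y$ stays above $-1$ on $[0,a/2]$ and $Y_{a/2}+1\in[\sqrt a,2\sqrt a]$. This has probability at least $ca^{-1/2}$. Second, $Y$ stays above the level $-1-\ell(a/2)$ on $[a/2,a]$ and ends within distance one of it. Given the first requirement, the distance to this level at time $a/2$ lies in $[\sqrt a,C\sqrt a]$, so the second has conditional probability at least $c/a$. Together they imply $\rho>a$ and $Y_a\le-\ell(a/2)\le C-\ell(a)$. Thus
\[
\sE_v[e^{-\sqrt2Y_a};\rho>a]\ge ca^{-3/2}e^{\sqrt2\ell(a)}\ge c\,a^{-3\alpha/2}w(a)^{1-\alpha},
\]
where we used $\sqrt2/v=1-\alpha$. By \eqref{eq:tilted}, $r(u)=\infty$ if \eqref{eq:test} fails.

\emph{Step 5: the endpoint $\gamma_*$.} Let $w(a)=(1+a)^{\gamma_*-1}(\log(a_0+a))^{-1/(1-\alpha)}$ with $\log a_0=2/(1-\alpha)$. This function satisfies both monotonicity assumptions in (a). The integrand in \eqref{eq:test} is of order $1/(a\log a)$ at infinity, so the control from Step 4 has $r(u)=\infty$. On the other hand, since $\alpha>0$,
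\[
G_{\gamma_*}\le1+\lambda\int_0^\infty\frac{e^{\lambda a}\,\P_\theta(A>a)}{(1+a)^{\gamma_*}}\dd a\le1+C\int_0^\infty\frac{\mathrm da}{(1+a)(\log(a_0+a))^{1/(1-\alpha)}}<\infty.\qedhere
\]
\end{proof}

\subsection{Auxiliary statements}

The first statement is a standard extremal property of the concave majorant.

\begin{lemma}[Variational formula for $D$]\label{lem:hull}
Let $a>0$, $S(a)>0$ and $\phi(x)=\frac12(\sqrt{2x}-\kappa)_+^2$. Then $D(a)$ is the minimum of $\int_0^a\phi(j(s))\dd s$ over integrable $j\ge0$ with $J(t):=\int_0^tj(s)\dd s\ge H(t)$ for all $t\le a$. In particular, $D$ is nondecreasing.
\end{lemma}

\begin{proof}
On $[0,a]$ the function $H$ is bounded, nondecreasing and upper semicontinuous, with $H(0)=0$. Hence $\widehat H=\widehat H_a$ is continuous and nondecreasing, agrees with $H$ at $0$ and $a$, and is affine on each component of the open set $\{\widehat H>H\}$. So $j=\widehat H'$ is feasible and has cost $D(a)$.

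The function $\phi$ is convex with $0\le\phi'\le1$. Therefore $\phi'(\widehat H')$ is bounded, nonnegative, nonincreasing and constant on each of those components. We can thus write $\phi'(\widehat H'(s))=\mu((s,a])$ for a.e.\ $s$, with a finite measure $\mu$ carried by $\{\widehat H=H\}$. For feasible $j$, convexity and Fubini's theorem give
\[
\int_0^a\big(\phi(j)-\phi(\widehat H')\big)\dd s\ge\int_0^a\phi'(\widehat H')(j-\widehat H')\dd s=\int(J-\widehat H)\dd\mu=\int(J-H)\dd\mu\ge0.\qedhere
\]
\end{proof}

The second statement combines the classical weak-type inequality for the quadratic variation with a bootstrap. Related tail estimates can be found in \cite{LN}.

\begin{lemma}[Survival under a logarithmic constraint]\label{lem:persist}
Let $Y$ be a standard Brownian motion and $\rho$ a bounded stopping time in the same filtration. If $E[Y_\rho^-]\le c_0+c_1E[\log(1+\rho)]$ with $c_0,c_1\ge0$, then
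\[
P(\rho\ge s)\le(8c_0+1024c_1^2)\,s^{-1/2}\qquad\text{for all }s>0.
\]
\end{lemma}

\begin{proof}
Let $y=E|Y_\rho|=2E[Y_\rho^-]$, and let $\zeta$ be the first time at which $|Y|=\sqrt s$. Optional stopping gives $E|Y_{\rho\wedge\zeta}|\le y$. Hence $P(\zeta\le\rho)\le y/\sqrt s$ and $E[\rho\wedge\zeta]=E[Y_{\rho\wedge\zeta}^2]\le y\sqrt s$. It follows that
\[
P(\rho\ge s)\le P(\zeta\le\rho)+P(\rho\wedge\zeta\ge s)\le2y/\sqrt s .
\]
Consequently $E[\log(1+\rho)]\le4E[\rho^{1/4}]\le4\int_0^\infty\min(1,2y/t^2)\dd t=8\sqrt{2y}$. The hypothesis now gives $y\le2c_0+16c_1\sqrt{2y}\le2c_0+y/2+256c_1^2$, so $y\le4c_0+512c_1^2$.
\end{proof}

\end{document}
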